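\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs}
\usepackage[round]{natbib}
\usepackage{hyperref}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}{Corollary}[section]
\theoremstyle{definition}
\newtheorem{assumption}{Assumption}[section]
\theoremstyle{remark}
\newtheorem{remark}{Remark}[section]

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\M}{\mathfrak{M}}
\DeclareMathOperator*{\argmin}{arg\,min}
\DeclareMathOperator{\supp}{supp}
\DeclareMathOperator{\avg}{avg}

\title{The Minimax Rate of Sparse Preference Learning:\\ An Elementary Proof and a Correction}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
This paper gives a short, self-contained proof of the minimax rate $\Theta((k/n)\log(d/k))$ for learning a $k$-sparse reward parameter in $\R^d$ from $n$ pairwise comparisons, the main result of Yao, He and Gastpar (2025). For the lower bound, we delete one element from a random support and apply the Cauchy--Schwarz inequality. No packing, Fano inequality or case distinction is needed. For the upper bound, one Gaussian integral gives their theorem with smaller constants and without their nonsingularity assumption. We also show that their lower bound, which is asserted for every design, is false with a universal constant: an explicit full-rank design has risk $O(k/n)$. Our lower bound holds under their hypotheses and carries an explicit positive factor depending on the design. This factor equals one in the setting that their construction covers.
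\end{abstract}

\section{Introduction}

\subsection{Motivation}

In preference learning, a reward function is estimated from binary comparisons between alternatives. When the reward is linear in $d$ features, the optimal squared error from $n$ comparisons has order $d/n$ \citep{shah,zhu}. This is too large when labels are scarce and features are plentiful, as in reward modeling for language models. \citet{yhg}, whom we abbreviate as YHG, studied the case where only $k$ features matter. Their main result is the minimax rate $\Theta((k/n)\log(d/k))$. It consists of a lower bound (their Theorem~3.1) and an upper bound for the $\ell_0$-constrained maximum likelihood estimator (their Theorem~3.2).

Their lower bound follows the usual route, through a sparse Varshamov--Gilbert packing and Fano's inequality. On that route, $k\log(d/k)$ appears as the logarithm of a number of well-separated supports. The logarithm also has a more direct explanation. An accurate estimator selects a typical active coordinate with constant probability, and a typical inactive coordinate with probability $O(k/d)$. Switching on one coordinate must therefore multiply the probability of some event by about $d/k$, and this requires a squared signal of order $\log(d/k)/n$. We turn this observation into a complete proof.

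\subsection{Contribution}

We work in the model of YHG and use their error metric and their constants $\zeta,\gamma,\omega$.

\begin{itemize}
\item \textbf{Minimax lower bound.} Theorem~\ref{thm:lower} proves the lower bound by comparing only parameters that differ in one coordinate. The same argument covers all $1\le k\le\operatorname{rank}(\Sigma)/4$, where $\Sigma$ is the Gram matrix. The constant is $\rho/1024$, with $\rho\in(0,1]$ an explicit sparse eigenvalue.

\item \textbf{Upper bound for every design.} Theorem~\ref{thm:upper} proves Theorem~3.2 of YHG at full strength. It also removes their assumption on submatrices of $\Sigma$ and lowers their constant from $24$ to $14$.

\item \textbf{Necessity of a design factor.} We do not prove Theorem~3.1 of YHG with a universal constant, because that statement is false. Theorem~\ref{thm:counter} refutes it for every $k$, even for nonsingular $\Sigma$.
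\end{itemize}

Table~\ref{tab} compares the lower-bound argument with earlier ones. The proofs of Theorems~\ref{thm:lower} and~\ref{thm:upper} take less than a page each and quote no result from the literature. The separate theorems of YHG on $\ell_1$ regularization are not treated here.

\begin{table}[ht]
\centering
\caption{Ingredients of sparse minimax lower bounds. The two middle rows concern Gaussian observations.}
\label{tab}
\medskip
\begin{tabular}{@{}p{0.31\linewidth}p{0.63\linewidth}@{}}
\toprule
Proof & Ingredients\\
\midrule
\citet{yhg} & Sparse packing, Fano's inequality, a divergence bound, a second construction for $k\le6$\\[3pt]
\citet{dw} & Distance-based Fano inequality, a mutual information bound, counting of Hamming balls\\[3pt]
\citet{ndaoud} & Bernoulli prior, coordinatewise Bayes risks, a tail correction for draws that are not sparse\\[3pt]
Theorem~\ref{thm:lower} & A second moment for one coordinate, Cauchy--Schwarz, averaging\\
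\bottomrule
\end{tabular}
\end{table}

\section{Preliminaries}

\subsection{Problem Formulation}

The design consists of $n$ fixed pairs $(x_{0,i},x_{1,i})$ from a set $\mathcal D\subset\R^d$ of Euclidean diameter at most $L$. Let $X\in\R^{n\times d}$ have rows $(x_{0,i}-x_{1,i})^\top$. We write $[d]=\{1,\dots,d\}$ and $e_j$ for the $j$-th coordinate vector. Logarithms are natural.

\paragraph{Sparse random utility model (RUM).}
The labels $y_1,\dots,y_n\in\{0,1\}$ are independent, with
\begin{equation}\label{eq:rum}
P(y_i=0)=F\big((X\theta^*)_i/\sigma\big),\qquad
\theta^*\in\Theta_{B,k}:=\{\theta\in\R^d:\|\theta\|_2\le B,\ \|\theta\|_0\le k\}.
\end{equation}
Here $\sigma>0$, and $F:\R\to[0,1]$ is nondecreasing and differentiable, with $F(t)=1-F(-t)$. In particular, $F'$ is even. The logistic and Gaussian distribution functions give the Bradley--Terry--Luce and Thurstone--Mosteller models.

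Put $b=BL/\sigma$, so that $(X\theta)_i/\sigma\in[-b,b]$ whenever $\theta\in\Theta_{B,k}$. As in YHG, the quantities
\begin{equation}\label{eq:constants}
\zeta:=\frac{\sup_{|t|\le b}F'(t)^2}{F(b)(1-F(b))},
\qquad
\omega:=\sup_{|t|\le b}\frac{F'(t)}{F(t)}
\end{equation}
are taken to be positive and finite. Statements about rates treat $F,B,L,\sigma$ as fixed.

\paragraph{The $\ell_0$-constrained estimator.}
Throughout, $\hat\theta$ denotes any choice of
\[
\hat\theta\in\argmin_{\theta\in\Theta_{B,k}}\mathcal L(\theta),
\qquad
\mathcal L(\theta):=-\frac1n\sum_{i=1}^n\log F\big((-1)^{y_i}(X\theta)_i/\sigma\big).
\]

\paragraph{Performance measure.}
Let $\Sigma=X^\top X/n$ and $\|v\|_\Sigma^2=v^\top\Sigma v$. The minimax risk of the design is
\[
\M:=\inf_{\tilde\theta}\ \sup_{\theta^*\in\Theta_{B,k}}\E\|\tilde\theta-\theta^*\|_\Sigma^2,
\]
where $\tilde\theta$ ranges over all $\R^d$-valued estimators, sparse or not.

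\subsection{The Design Factor}

Let $r\ge1$ be the rank of $\Sigma$ and $\lambda_r$ its smallest nonzero eigenvalue. Set $h_j=\max\{\Sigma_{jj},\lambda_r\}$ and
\begin{equation}\label{eq:rho}
\rho:=\max_{J\subset[d],\ |J|=r}\ \ \min_{\substack{\supp(v)\subset J\\ 1\le\|v\|_0\le2k}}\ \frac{\|v\|_\Sigma^2}{\sum_j h_jv_j^2}.
\end{equation}
Choosing $r$ linearly independent columns of $X$ shows that $\rho>0$, and choosing $v=e_j$ shows that $\rho\le1$. If $\Sigma$ is diagonal, then $\rho=1$, whatever its rank and spectrum. If $\Sigma$ is nonsingular, then $J=[d]$ and $h_j=\Sigma_{jj}$. In that case $\rho$ is the smallest $2k$-sparse eigenvalue of the Gram matrix after normalizing its diagonal to one, and $\rho\ge\lambda_d/\max_j\Sigma_{jj}$.

\section{Minimax Theory of Sparse Preference Learning}

Sections~\ref{sec:lower} and~\ref{sec:upper} state the two bounds. Section~\ref{sec:counter} shows that the lower bound must depend on the design. The proofs are collected in Appendix~\ref{app}.

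\subsection{Minimax Lower Bound}\label{sec:lower}

The sample size condition below is the one used by YHG. They also require $k\le r/8$.

\begin{theorem}[Minimax lower bound]\label{thm:lower}
In the model \eqref{eq:rum}, let $1\le k\le r/4$ and
\begin{equation}\label{eq:n}
n\ge\frac{\sigma^2}{64B^2\zeta\lambda_r}\,k\log\Big(1+\frac r{2k}\Big).
\end{equation}
Then
\begin{equation}\label{eq:lower}
\M\ge\frac{\rho}{1024}\,\frac{\sigma^2}{\zeta}\,\frac{k\log\big(1+\frac r{2k}\big)}{n}.
\end{equation}
\end{theorem}

See Appendix~\ref{app:lower} for the proof.

\begin{remark}\label{rem:gap}
YHG state \eqref{eq:lower} with a constant $C$ in place of $\rho/1024$, and their calculation for $k\ge7$ ends with $C=1/1024$. They diagonalize $\Sigma=U^\top\Lambda U$ and use parameters proportional to $U^\top\sqrt{\Lambda^\dagger}\,w$, where $w$ is $k$-sparse. Multiplication by $U^\top$ does not preserve sparsity, so these parameters need not belong to $\Theta_{B,k}$. They belong to the class
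\[
\{\theta:\|\theta\|_2\le B,\ \|U\theta\|_0\le k\}
\]
of vectors that are sparse in an eigenbasis of $\Sigma$. For this class, Theorem~\ref{thm:lower} gives their bound for every $\Sigma$, with $C=1/1024$. Indeed, the rotated features $Ux$ have the diagonal Gram matrix $\Lambda$, for which $\rho=1$.
\end{remark}

\subsection{Upper Bound}\label{sec:upper}

The upper bound needs the curvature condition of YHG (their Assumption~3.1), which both of the standard models satisfy.

\begin{assumption}[Strong log-concavity]\label{ass}
For some $\gamma>0$, we have $(-\log F)''\ge2\gamma$ on $[-b,b]$.
\end{assumption}

\begin{theorem}[Rate of the $\ell_0$-constrained estimator]\label{thm:upper}
In the model \eqref{eq:rum}, let $1\le k\le d/2$ and let Assumption~\ref{ass} hold. For every design, every $\theta^*\in\Theta_{B,k}$ and every $\delta\in(0,1)$,
\[
\|\hat\theta-\theta^*\|_\Sigma^2\le\frac{\omega^2\sigma^2}{\gamma^2}\,\frac{14\,k\log(d/k)+4\log(1/\delta)}{n}
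\]
with probability at least $1-\delta$. The same bound, without the term $4\log(1/\delta)$, holds for $\E\|\hat\theta-\theta^*\|_\Sigma^2$.
\end{theorem}

See Appendix~\ref{app:upper} for the proof.

\begin{remark}
Theorem~3.2 of YHG has $24$ in place of both $14$ and $4$. It also assumes that all principal submatrices of $\Sigma$ of size between $k$ and $2k$ are invertible. Our proof uses orthogonal projections in $\R^n$, so no matrix has to be inverted.
\end{remark}

Since $1+x/2\ge\sqrt x$, the two theorems combine as follows.

\begin{corollary}[Minimax optimal rate]\label{cor}
Let $\Sigma$ be nonsingular, let $1\le k\le d/4$, and let \eqref{eq:n} and Assumption~\ref{ass} hold. Then
\[
\frac{\rho\,\sigma^2}{2048\,\zeta}\,\frac{k\log(d/k)}{n}\ \le\ \M\ \le\ \frac{14\,\omega^2\sigma^2}{\gamma^2}\,\frac{k\log(d/k)}{n}.
\]
\end{corollary}

The minimax rate is thus $\Theta((k/n)\log(d/k))$ on any family of such designs with $\rho$ bounded away from zero, and $\hat\theta$ attains it. This is also the worst-case rate over all designs for large $n$. Indeed, for $n\ge d$, comparing $Le_j/2$ with $-Le_j/2$ as $j$ cycles through $[d]$ gives a nonsingular diagonal $\Sigma$.

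\subsection{Necessity of a Design Factor}\label{sec:counter}

The gap described in Remark~\ref{rem:gap} cannot be closed by a different argument.

\begin{theorem}[A full-rank design with no logarithmic factor]\label{thm:counter}
Let $n$ be a multiple of $d$, put $s_i=\lceil id/n\rceil/d$, and define a design in $\mathcal D=[0,L/\sqrt d]^d$ by
\[
x_{1,i}=0,\qquad (x_{0,i})_j=\frac{L}{d+j+s_i}\qquad(i\in[n],\ j\in[d]).
\]
Its Gram matrix is nonsingular and does not depend on $n$. Under Assumption~\ref{ass}, for all $1\le k\le d/2$,
\[
\M\le\sup_{\theta^*\in\Theta_{B,k}}\E\|\hat\theta-\theta^*\|_\Sigma^2\le\frac{60\,\omega^2\sigma^2}{\gamma^2}\,\frac kn.
\]
\end{theorem}

See Appendix~\ref{app:counter} for the proof.

\begin{remark}
Fix $k$, take $F$ logistic and let $d\ge8k$. Since $\Sigma$ does not depend on $n$, this design satisfies \eqref{eq:n} for all large multiples $n$ of $d$. If \eqref{eq:lower} held with a constant $C>0$ in place of $\rho/1024$, we would obtain
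\[
C\log\Big(1+\frac d{2k}\Big)\le\frac{60\,\zeta\omega^2}{\gamma^2}\qquad\text{for all }d\ge8k,
\]
which is impossible. Hence Theorem~3.1 and Corollary~3.1 of YHG fail for general designs, even if their constant may depend on $k,F,B,L$ and $\sigma$.
\end{remark}

\section{Related Works}

Minimax bounds for pairwise comparisons without sparsity were developed by \citet{shah}, and for linear reward models by \citet{zhu}. The sparse formulation studied here is due to \citet{yhg}. Two elementary computations below follow \citet{shah} and YHG, and we derive both in full. One is the comparison of two Bernoulli laws through $\zeta$. The other is the Taylor expansion of the likelihood in Lemma~\ref{lem:basic}.

Lower bounds for sparse regression are usually proved with a packing and Fano's inequality \citep{rwy,cd,rh}. A recent instance for logistic regression is \citet{zhou}. \citet{dw} dispense with the packing by means of a distance-based Fano inequality. Another classical route bounds the Bayes risk of a prior with one spike in each of $k$ blocks \citep{johnstone}.

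Closest to our proof are the coordinatewise arguments descending from \citet{assouad}. \citet{bnst} and \citet{ndaoud} reduce sparse Gaussian problems to two-hypothesis tests whose errors have weights $k$ and $d-k$, and this imbalance is also the source of our logarithm. Like \citet{acd}, they use a Bernoulli prior and must account for its mass outside the sparse class. Proposition~5 of \citet{ndaoud} assumes $k\gtrsim\log\log d$ for this reason. \citet{castro} uses supports of neighboring sizes, together with symmetrization, to study support recovery under adaptive sensing. Our change of measure by Cauchy--Schwarz is the mechanism behind the constrained risk inequality of \citet{bl}. Our contribution is to combine these ideas on supports of sizes $k-1$ and $k$. The two weights then come from an exact symmetry, and no tail estimate or optimal test has to be computed.

The tools in our upper bound are classical. A basic inequality followed by a union over supports is the standard analysis of sparse least squares \citep{rwy,rh}, and adjoining the true signal to each model is customary in model selection \citep{giraud}. The Gaussian integral is the device that \citet{hkz} use to prove the quadratic-form inequality quoted by YHG. For a projection it takes one line, which replaces that inequality and the covering argument of \citet{rh}.

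Design factors in prediction lower bounds are also familiar. \citet{ag16} prove a bound involving a ratio of sparse eigenvalues for generalized linear models with canonical link. That collinearity can reduce the prediction risk is discussed by \citet{ag10} and \citet{verzelen}. Theorem~\ref{thm:counter} is an explicit full-rank instance of this effect for comparison data.

\section{Conclusion and Future Work}

The rate $(k/n)\log(d/k)$ in sparse preference learning follows from a comparison of neighboring supports and a Gaussian integral. The upper bound holds for every design. The lower bound holds with a design factor, and rank alone does not guarantee the logarithm. We do not claim that $\rho$ is the best possible factor. It would be useful to find a simple function of $\Sigma$ that determines the minimax risk of each design up to constants.

\appendix

\section{Proofs}\label{app}

Appendices~\ref{app:lower} and~\ref{app:upper} contain the whole proof of the minimax rate. Appendix~\ref{app:counter} is needed only for the counterexample.

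\subsection{Proof of Theorem~\ref{thm:lower}}\label{app:lower}

Let $J$ attain the maximum in \eqref{eq:rho}. Define
\[
K=1+\frac r{2k},\qquad a^2=\frac{\sigma^2\log K}{64\,\zeta n},\qquad
\theta_A=a\sum_{j\in A}\frac{e_j}{\sqrt{h_j}}\quad\text{for }A\subset J,\ |A|\le k.
\]
By \eqref{eq:n}, $\|\theta_A\|_2^2\le ka^2/\lambda_r\le B^2$, so $\theta_A\in\Theta_{B,k}$. Write $P_A$ and $\E_A$ for probability and expectation under $\theta_A$.

\paragraph{Rounding to a support.}
Given an estimator $\tilde\theta$, let $\theta_{\hat A}$ be a member of this finite family nearest to $\tilde\theta$ in $\|\cdot\|_\Sigma$. By \eqref{eq:rho} and the triangle inequality,
\[
\rho a^2\,|\hat A\triangle A|\le\|\theta_{\hat A}-\theta_A\|_\Sigma^2\le4\|\tilde\theta-\theta_A\|_\Sigma^2 .
\]
The worst-case risk of $\tilde\theta$ is therefore at least $\rho a^2k\eta/4$, where $\eta:=\max_A\E_A|\hat A\triangle A|/k$. The right side of \eqref{eq:lower} equals $\rho a^2k/16$, so it suffices to show that $\eta\ge1/4$.

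\paragraph{Changing one coordinate.}
Let $T\subset J$ have $k$ elements, let $j\in T$, and put $S=T\setminus\{j\}$. Let $p_i=P_T(y_i=0)$ and $q_i=P_S(y_i=0)$. Since $1-F(b)\le q_i\le F(b)$, the mean value theorem and \eqref{eq:constants} give
\[
\sum_{i=1}^n\frac{(p_i-q_i)^2}{q_i(1-q_i)}\le\frac{\zeta n}{\sigma^2}\|\theta_T-\theta_S\|_\Sigma^2=\frac{\zeta na^2}{\sigma^2}\,\frac{\Sigma_{jj}}{h_j}\le\log K .
\]
By independence and $1+x\le e^x$, the likelihood ratio $Z=dP_T/dP_S$ satisfies
\[
\E_SZ^2=\prod_{i=1}^n\Big(1+\frac{(p_i-q_i)^2}{q_i(1-q_i)}\Big)\le K .
\]
Cauchy--Schwarz then yields
\begin{equation}\label{eq:cs}
P_T(j\in\hat A)=\E_S\big[Z\,\mathbf 1\{j\in\hat A\}\big]\le\sqrt{K\,P_S(j\in\hat A)} .
\end{equation}

\paragraph{Averaging.}
Let $\avg$ denote the uniform average over all such pairs $(T,j)$. Given $T$, the index $j$ is uniform on the $k$ elements of $T$. Given $S$, it is uniform on the $r-k+1$ elements of $J\setminus S$. Hence
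\begin{align*}
\avg P_T(j\in\hat A)&=1-\avg\frac{\E_T|T\setminus\hat A|}{k}\ \ge\ 1-\eta,\\
\avg P_S(j\in\hat A)&=\avg\frac{\E_S|\hat A\setminus S|}{r-k+1}\ \le\ \frac{k\eta}{r-k+1}\ \le\ \frac\eta K,
\end{align*}
where the last step uses $kK=k+r/2\le r-k$. Averaging \eqref{eq:cs} and using concavity of the square root gives $1-\eta\le\sqrt\eta$. This forces $\eta\ge1/4$. \qed

\subsection{Proof of Theorem~\ref{thm:upper}}\label{app:upper}

We measure the error by the vector
\begin{equation}\label{eq:u}
u:=\frac{\gamma}{\omega\sigma}X(\hat\theta-\theta^*)\in\R^n,
\qquad\text{so that}\qquad
\|\hat\theta-\theta^*\|_\Sigma^2=\frac{\omega^2\sigma^2}{\gamma^2n}\|u\|_2^2 .
\end{equation}

\begin{lemma}[Basic inequality]\label{lem:basic}
Under Assumption~\ref{ass}, $\|u\|_2^2\le\langle V,u\rangle$ for a random vector $V\in[-1,1]^n$ with independent, mean-zero entries.
\end{lemma}

\begin{proof}
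Put $t=X\theta^*/\sigma$, $\varepsilon_i=(-1)^{y_i}$ and
\[
V_i=\frac{\varepsilon_iF'(\varepsilon_it_i)}{\omega F(\varepsilon_it_i)} .
\]
These variables are independent, and $|V_i|\le1$ by \eqref{eq:constants}. Since $\varepsilon_i=\pm1$ with probability $F(\pm t_i)$, we have $\E V_i=(F'(t_i)-F'(-t_i))/\omega=0$. With $\Delta=X(\hat\theta-\theta^*)/\sigma$, the definition of $\hat\theta$ and Taylor's formula for each summand of $\mathcal L$ give
\[
0\ge n\mathcal L(\hat\theta)-n\mathcal L(\theta^*)\ge-\omega\langle V,\Delta\rangle+\gamma\|\Delta\|_2^2 .
\]
Multiply by $\gamma/\omega^2$ and substitute $u=\gamma\Delta/\omega$.
\end{proof}

By convexity, $e^{sx}\le\cosh s+x\sinh s$ for $|x|\le1$, so $\E e^{sV_i}\le\cosh s\le e^{s^2/2}$ for all real $s$. Let $\Pi$ be a fixed orthogonal projection of rank $m$ in $\R^n$, and let $g\sim N(0,I_n)$ be independent of $V$. Then
\begin{equation}\label{eq:gauss}
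\E\,e^{\|\Pi V\|_2^2/4}=\E\,e^{\langle\Pi g,V\rangle/\sqrt2}\le\E\,e^{\|\Pi g\|_2^2/4}=2^{m/2}.
\end{equation}
The first equality integrates out $g$, the inequality integrates out $V$, and the last equality uses $\E e^{g_1^2/4}=\sqrt2$.

For each $S\subset[d]$ with $|S|=k$, let $\Pi_S$ project onto the span of $X\theta^*$ and the columns of $X$ indexed by $S$. This projection is deterministic and has rank at most $k+1$. If $S\supset\supp(\hat\theta)$, then $\Pi_Su=u$, so Lemma~\ref{lem:basic} and Cauchy--Schwarz give $\|u\|_2\le\|\Pi_SV\|_2$. Such an $S$ always exists, and therefore \eqref{eq:gauss} implies
\[
\E\,e^{\|u\|_2^2/4}\le\sum_{|S|=k}\E\,e^{\|\Pi_SV\|_2^2/4}\le\binom dk2^{(k+1)/2}\le\Big(\frac{2ed}k\Big)^k\le\Big(\frac dk\Big)^{7k/2}.
\]
The last step uses $2e<2^{5/2}\le(d/k)^{5/2}$. By Markov's inequality, $\|u\|_2^2\le14k\log(d/k)+4\log(1/\delta)$ with probability at least $1-\delta$. By Jensen's inequality, $\E\|u\|_2^2\le14k\log(d/k)$. Both claims now follow from \eqref{eq:u}. \qed

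\subsection{Proof of Theorem~\ref{thm:counter}}\label{app:counter}

The sequence $s_1\le\dots\le s_n$ takes each of the values $1/d,2/d,\dots,1$ exactly $n/d$ times, so $\Sigma$ does not depend on $n$. If $Xv=0$, the rational function $\sum_jv_j/(d+j+s)$ has $d$ distinct zeros and a numerator of degree less than $d$. It therefore vanishes identically, and so do its residues $v_j$. Thus $\Sigma$ is nonsingular.

Take $u$ and $V$ from \eqref{eq:u} and Lemma~\ref{lem:basic}. Choose $T\supset\supp(\hat\theta-\theta^*)$ with $|T|=2k$. Passing to a common denominator gives
\[
u_i=w_i\,q(s_i),\qquad w_i=\prod_{j\in T}\Big(1+\frac{s_i}{d+j}\Big)^{-1},
\]
where $q$ is a polynomial of degree less than $2k$. Whatever $T$ is,
\[
1\ge w_1\ge\dots\ge w_n\ge(1+1/d)^{-2k}\ge1/e .
\]
Hence $z=(q(s_i))_{i\le n}$ satisfies $\|z\|_2\le e\|u\|_2$. Let $\Pi$ be the orthogonal projection onto
\[
\big\{(f(s_i))_{i\le n}: f\text{ is a polynomial of degree less than }2k\big\}.
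\]
It is deterministic, has rank at most $2k$, and fixes $z$.

Put $M_m=\Pi\,(V_1,\dots,V_m,0,\dots,0)^\top$ and $w_{n+1}=0$. Lemma~\ref{lem:basic} and summation by parts give
\[
\|u\|_2^2\le\langle V,u\rangle=\sum_{m=1}^n(w_m-w_{m+1})\langle M_m,z\rangle\le e\,\|u\|_2\max_{m\le n}\|M_m\|_2,
\]
because the coefficients $w_m-w_{m+1}$ are nonnegative and sum to $w_1\le1$.

Doob's inequality states that a nonnegative, square-integrable submartingale $(N_m)_{m\le n}$ satisfies $\E\max_mN_m^2\le4\,\E N_n^2$ \citep{doob}. Since $(M_m)$ is a bounded martingale, the inequality applies to $N_m=\|M_m\|_2$. Therefore
\[
\E\|u\|_2^2\le4e^2\,\E\|\Pi V\|_2^2=4e^2\sum_{i=1}^n\Pi_{ii}\,\E V_i^2\le8e^2k<60k,
\]
and \eqref{eq:u} completes the proof. \qed

\end{document}
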